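\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[margin=27truemm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\JS}{\mathrm{JS}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}

\title{An elementary proof of a condition for dominating\\ the James--Stein estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Takemura showed that, under a monotonicity condition, a shrinkage estimator of a normal mean dominates the James--Stein estimator as soon as its risk at the origin is no larger. We deduce their theorem from Stein's risk formula by one pointwise inequality, which uses only that $\cosh$ increases on the positive half-line. The proof needs neither the noncentral chi-squared distribution nor the covariance inequality. It also shows that the improvement is strict at every non-zero mean, and that a single change of sign can replace the monotonicity condition.

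\medskip\noindent
\textbf{MSC2020 subject classifications:} Primary 62C20.\\
\textbf{Keywords:} minimaxity, James--Stein estimator, sign change.
\end{abstract}

\section{Introduction and a main result}
\label{sec:intro}
Suppose that we observe $X\sim\mathcal{N}_p(\theta,I_p)$ with $p\geq 3$, and that an estimator $\hat{\theta}$ of $\theta$ is judged by its risk $R(\theta,\hat{\theta})=\EE_\theta[\|\hat{\theta}(X)-\theta\|^2]$. One estimator dominates another if its risk is nowhere larger and somewhere smaller. After \citet{Stein-1956} discovered that $X$ can be dominated, \citet{James-Stein-1961} exhibited the improvement
\[
 \hat{\theta}_{\JS}(X)=\left(1-\frac{p-2}{\|X\|^2}\right)X,
\]
which is in turn dominated by its positive part \citep{Baranchik-1964}. Both belong to the class
\[
 \hat{\theta}_{\phi}(X)=\left(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\right)X.
\]
Throughout, $\phi$ is locally absolutely continuous on $(0,\infty)$, as every differentiable monotone function is, and $\phi'$ is a version of its derivative. The minimaxity conditions of \citet{Baranchik-1970} for this class are
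\begin{enumerate}[label=\textbf{A.\arabic*}, leftmargin=*]
\item\label{a1} $\phi'\geq 0$,
\item\label{a2} $\phi\geq 0$,
\item\label{a3} $\phi\leq 2(p-2)$.
\end{enumerate}
\citet{Kubokawa-1994} obtained dominance over $\hat{\theta}_{\JS}$ from \ref{a1} together with
\begin{enumerate}[label=\textbf{A.\arabic*}, leftmargin=*, resume]
\item\label{a4} $\phi(w)\to p-2$ as $w\to\infty$,
\item\label{a5} $\phi\geq\phi_{\mathrm{S}}$,
\end{enumerate}
where $\phi_{\mathrm{S}}$ gives the generalized Bayes estimator for the prior $\|\theta\|^{2-p}$. These conditions force the convergence in \ref{a4} to be exponentially fast.

To allow slower rates, \citet{MT-2025} worked with the unbiased risk estimate of \citet{Stein-1974}. Put
\[
 \psi(w)=p-2-\phi(w),\qquad
 \Delta(\theta)=R(\theta,\hat{\theta}_{\JS})-R(\theta,\hat{\theta}_{\phi}).
\]
For bounded non-decreasing $\phi$, Stein's formula states that
\begin{equation}\label{eq:stein}
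 \Delta(\theta)=\EE_\theta\bigl[D(\|X\|^2)\bigr],
 \qquad D(w)=4\phi'(w)-\frac{\psi(w)^2}{w},
\end{equation}
where the expectation converges absolutely. In place of \ref{a5}, they assumed
\begin{enumerate}[label=\textbf{A.\arabic*}, leftmargin=*, resume]
\item\label{a6} $\Phi(w)=w\phi'(w)/\psi(w)^2$ is defined and non-decreasing on $(0,\infty)$,
\item\label{a7} $\Delta(0)\geq 0$.
\end{enumerate}
We have kept their numbering of the assumptions. Here is their main theorem, with the strict inequality made explicit.

\begin{theorem}[\citealp{MT-2025}]\label{thm:main}
Under \{\ref{a1} \& \ref{a2} \& \ref{a4} \& \ref{a6} \& \ref{a7}\}, we have $\Delta(\theta)>0$ for every $\theta\neq 0$. In particular, $\hat{\theta}_{\phi}$ dominates $\hat{\theta}_{\JS}$.
\end{theorem}

Their Theorem 1.1$'$ is the same result written in terms of $\Phi$. There $1/\psi(w)=C+\int_0^w t^{-1}\Phi(t)\,\rd t<\infty$, with $C\geq 1/(p-2)$ and $\Phi$ positive and non-decreasing, so that \ref{a1}, \ref{a2}, \ref{a4} and \ref{a6} hold by construction.

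We know of two earlier proofs. \citet{MT-2025} expand the law of $\|X\|^2$ as a Poisson mixture, reweight each component by $\psi(w)^2/w$, and apply the covariance inequality term by term. \citet[Section 2.1]{MT-2026} give a shorter version, written for a particular $\phi$ but valid in general. It quotes the monotone likelihood ratio property of the noncentral chi-squared family, and applies the covariance inequality once under the reweighted central law.

The proof below does without the law of $\|X\|^2$, the reweighting and the covariance inequality. Its only estimate is the pointwise inequality \eqref{eq:cosh}. The devices behind it are classical. Comparing a monotone factor with its value at a point of sign change is the argument of \citet{Karlin-Rubin-1956}; see also \citet{BJM-1981}. Pairing $x$ with $-x$ is familiar from the usual treatment of positive-part estimators \citep[Section 5.5]{Lehmann-Casella-1998}, and averaging the resulting $\cosh$ over a sphere is a known way to obtain the monotone likelihood ratio just mentioned. Our contribution is to observe that $D$ changes sign only once, so that the comparison can be made directly on $\cosh$, before any integration.

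Section \ref{sec:proof} contains the proof. Section \ref{sec:by} records two by-products. For completeness, Section \ref{sec:stein} verifies Stein's formula \eqref{eq:stein}, the common starting point of all three proofs. We close with some remarks in Section \ref{sec:CR}.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}
The assumptions give $0<\psi\leq p-2$, so \eqref{eq:stein} applies. The function $D=(4\Phi-1)\psi^2/w$ has the sign of the non-decreasing function $4\Phi-1$, and by \ref{a7} it is not negative everywhere. Hence there is an $r\in[0,\infty)$ such that
\begin{equation}\label{eq:sign}
 D(t^2)\leq 0\ \text{ for }0<t<r,\qquad D(t^2)\geq 0\ \text{ for }t>r.
\end{equation}
Since $\cosh(at)$ is non-decreasing in $t\geq 0$, it follows that
\begin{equation}\label{eq:cosh}
 D(t^2)\cosh(at)\geq D(t^2)\cosh(ar)\qquad\text{for all }t>0,\ a\in\mathbb{R}.
\end{equation}

Let $Z\sim\mathcal{N}_p(0,I_p)$. Its length $T=\|Z\|$ and direction $U=Z/T$ are independent, and the density of $X$ is $e^{\theta^\top z-\|\theta\|^2/2}$ times that of $Z$. Therefore
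\begin{equation}\label{eq:chain}
\begin{aligned}
 e^{\|\theta\|^2/2}\Delta(\theta)=\EE\bigl[D(T^2)e^{\theta^\top Z}\bigr]
 &=\EE\bigl[D(T^2)\cosh(T\theta^\top U)\bigr] &&\text{as $Z$ and $-Z$ have the same law}\\
 &\geq \EE\bigl[D(T^2)\cosh(r\theta^\top U)\bigr] &&\text{by \eqref{eq:cosh}}\\
 &=\Delta(0)\,\EE\bigl[\cosh(r\theta^\top U)\bigr]\geq 0 &&\text{by independence and \ref{a7}.}
\end{aligned}
\end{equation}

For $\theta\neq 0$ the two hyperbolic cosines differ almost surely. Thus $\Delta(\theta)=0$ would force $D=0$, that is $(1/\psi)'=1/(4w)$, almost everywhere. Then $1/\psi(w)=\frac14\log w+\text{const}$ would be negative for small $w$, which is impossible. \qed

\section{By-products of the proof}
\label{sec:by}
The monotonicity of $\Phi$ served only to produce \eqref{eq:sign}. In addition, the last step needs $\psi>0$ only near $w=0$. Under \ref{a1} and \ref{a4}, this holds unless $\psi\equiv 0$ on $(0,\infty)$. We have therefore also proved the following.

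\begin{proposition}\label{prop:sign}
Assume \{\ref{a1} \& \ref{a2} \& \ref{a4} \& \ref{a7}\}. If $\phi\not\equiv p-2$ on $(0,\infty)$ and \eqref{eq:sign} holds for some $r\in[0,\infty)$, then $\Delta(\theta)>0$ for every $\theta\neq 0$.
\end{proposition}

This covers functions $\phi$ that attain the value $p-2$, where $\Phi$ is undefined. For example, the positive-part estimator has $\phi(w)=\min(w,p-2)$. Then $D(w)=4-(p-2-w)^2/w$ increases on $(0,p-2)$ and $D=0$ afterwards, which gives \eqref{eq:sign}. Assumption \ref{a7} holds because $\|\hat{\theta}_\phi\|\leq\|\hat{\theta}_{\JS}\|$.

The earlier proofs end with a lower bound for $\Delta(\theta)$, and \eqref{eq:chain} yields that bound too. Under the assumptions of Theorem \ref{thm:main}, let
\[
 h(w)=\frac{\psi(w)^2}{w},\qquad c=\frac{\Delta(0)}{\EE_0[h(\|X\|^2)]}.
\]
The function $D-ch=(4\Phi-1-c)h$ has mean zero at $\theta=0$, so by \ref{a6} it satisfies \eqref{eq:sign} for some finite $r$. The computation \eqref{eq:chain}, with $D-ch$ in place of $D$, now gives $\EE_\theta[(D-ch)(\|X\|^2)]\geq 0$. This is the inequality of \citet[Section 2]{MT-2025}.

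\begin{proposition}\label{prop:bound}
Under the assumptions of Theorem \ref{thm:main},
\[
 \Delta(\theta)\geq\frac{\EE_\theta[h(\|X\|^2)]}{\EE_0[h(\|X\|^2)]}\,\Delta(0)
 \qquad\text{for all }\theta\in\mathbb{R}^p.
\]
\end{proposition}

\section{Stein's formula}
\label{sec:stein}
We recall why \eqref{eq:stein} holds for bounded non-decreasing $\phi$, to confirm that no further regularity is needed. Write $x=tu$ with $t>0$ and $\|u\|=1$, and let
\[
 k(t)=t^{p-2}e^{-\|tu-\theta\|^2/2},\qquad\text{so that}\qquad
 k'(t)=\Bigl(\frac{p-2}{t}-t+\theta^\top u\Bigr)k(t).
\]
In these coordinates the law of $X$ is proportional to $tk(t)\,\rd t\,\rd u$. Since $\hat{\theta}_{\JS}=\{t-(p-2)/t\}u$ and $\hat{\theta}_\phi=\hat{\theta}_{\JS}+\psi(t^2)u/t$, we have
\[
 \bigl\{\|\hat{\theta}_{\JS}-\theta\|^2-\|\hat{\theta}_{\phi}-\theta\|^2\bigr\}\,tk(t)
 =2\psi(t^2)k'(t)-\frac{\psi(t^2)^2}{t^2}\,tk(t).
\]
Both terms on the right are integrable in $(t,u)$, because $\psi$ is bounded and $p\geq 3$. As $k$ vanishes at $0$ and $\infty$, integration by parts gives
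\[
 \int_0^\infty 2\psi(t^2)k'(t)\,\rd t=\int_0^\infty 4\phi'(t^2)\,tk(t)\,\rd t,
\]
where the last integrand is non-negative. Integrating over $u$ yields \eqref{eq:stein}, together with its absolute convergence.

\section{Concluding Remarks}
\label{sec:CR}
The proof shows why the origin decides the comparison. The estimated gain $D(\|x\|^2)$ is non-positive inside a ball and non-negative outside it. On each line through the origin, once $x$ is paired with $-x$, moving the mean away from $0$ can only shift relative weight outwards. A gain that is non-negative on average at $\theta=0$ therefore stays so.

The argument does not help in checking \ref{a7} for a given $\phi$. That remains a separate one-dimensional calculation, which \citet{MT-2025,MT-2026} carry out, partly numerically, for several families.

\end{document}
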